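# A sharp bound on the number of target-independent linking constraints in column generation for classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study master problems for depth-$k$ classification trees that have one variable per decision path. The paths may be linked by any valid linear constraints, which may depend on the feature values but not on the targets. Fix $\varepsilon,\delta\in(0,1/4)$ and a sufficiently large depth $k$, and let the number $|F|$ of binary features grow. We show that on uniformly random data with about $\varepsilon^{-2}2^k\log_2|F|$ rows, every such master with at most $|F|^{(1-\delta)k}$ linking constraints has, with high probability, a fractional solution of 100% accuracy. No tree exceeds accuracy $1/2+\varepsilon$ on these data. The exponent is optimal up to $\delta$, since $O(|F|^k)$ constraints make the master exact. On the same data, with $|F|^{\sigma k}$ linking constraints and $0\le\sigma\le1-\delta$, Branch-and-Price on split or path variables needs at least $|F|^{2^{(1-\sigma-\delta)k}}$ subproblems. This is also optimal up to $\delta$. No complexity assumption is used.

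## 1. Introduction

The classification tree construction problem ($k$-CTCP) asks for a univariate decision tree of depth $k$ that predicts as many training rows as possible correctly. Firat, Crognier, Gabor, Hurkens and Zhang [8] approach it by Column Generation (CG). Their master problem has a variable for each root-to-leaf decision path and a small number of constraints that link the paths. Its relaxation had an integer optimum in 100%, 77% and 57% of their runs on small data sets at depths 2, 3 and 4. They take this as an indication of strength. As future work they propose an efficient Branch-and-Price algorithm, based among other things on valid cuts and better branching rules.

This raises a question about the whole approach. CG can handle very many columns, but the constraints of the master must be stored. Is there any choice of linking constraints that keeps the master small and makes its bound strong? Lower bounds on the size of linear programs do not answer this. They count every inequality, and the path variables alone contribute of order $|F|^k$ nonnegativity constraints, as many as an exact formulation needs.

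We show that, for large fixed depth, the answer is negative for all linking constraints that do not depend on the targets. Our contribution has three parts.

First, we determine the exponent of the number of constraints needed. On random data where every tree is close to guessing, $|F|^{(1-\delta)k}$ constraints do not even exclude a perfect tree (Theorem 2). In contrast, $O(|F|^k)$ constraints give an exact relaxation on all data.

Secondly, we determine how far branching on variables can replace constraints. On the same data, a master with $|F|^{\sigma k}$ constraints needs $|F|^{2^{(1-\sigma-\delta)k}}$ subproblems (Theorem 3), and $|F|^{O(2^{(1-\sigma)k})}$ suffice for a suitable master (Proposition 4).

Thirdly, we give a method for bounding the number of constraints of a master problem regardless of its number of columns. It rests on a geometric lemma: random subsets of $N$ points in dimension almost $N$ have intersecting convex hulls, even if the subsets are only $O(1)$-wise independent (Lemma 9).

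The cause of the gap is overfitting. A single path has about $k\log_2|F|$ bits of freedom with which to fit the rows of its leaf, while a tree has only about $\log_2|F|$ bits per leaf. Hence each small part of the tree can be made perfect by its own choice of ancestors. We show that these choices can be mixed so that no small family of constraints detects their disagreement.

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the master problems and states the results. Sections 5 and 6 construct the fractional solutions, and Section 7 treats Branch-and-Price. Section 8 discusses the limits of the results. The geometric lemma is proved in the appendix.

## 2. Related work

**Decision trees.** Constructing optimal trees is NP-hard [13]. For fixed depth and binary features, dynamic programming visits $O(|F|^k)$ states. It underlies specialized exact solvers such as [6] and, for continuous features, [4].

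**ILP-based approaches.** Compact integer programs for the problem include [1, 3, 11]. Günlük et al. [11] observe that the relaxation of their model attains the trivial bound, and Aghaei et al. [1] develop a stronger flow model. These results concern individual formulations. Bounds that hold for all linear formulations of a problem originate with Yannakakis [20]; see also [7]. They count all inequalities, including the nonnegativity of the columns.

**Column Generation.** The closest work is [8] and its refinement by Patel, Desaulniers and Lodi [17]. The latter authors prove that the row constraints of [8] are redundant for integer solutions. They use them as cuts and extend them to rows outside the data set. Hu, Chen and Allen [12] generate subtrees by recursive pricing, and Tu and Fan [19] give a perfect formulation. Our exact master in Proposition 4 is an instance of the standard passage from dynamic programs to linear programs [15], and is included for comparison. We know of no earlier lower bound on the number of constraints of a path-based master.

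**Techniques.** We use the isotropic position that Forster [9] introduced to bound the sign rank of matrices. Intersections of convex hulls of independently coloured points are studied by Soberón [18]; our setting offers only limited independence. To handle it, we adapt the golfing scheme of Gross [10], with the sample splitting of [5]. The argument of Lemma 7 follows Austrin and Håstad [2]. The counting of subproblems in Section 7 is in the style of Jeroslow [14].

## 3. Preliminaries

Let $R$ be a set of $n$ rows and $F$ a set of features $f:R\to\{-1,1\}$. Each feature gives one split, which directs row $r$ to the left if $f(r)=-1$. The targets form a vector $y\in\{-1,1\}^R$.

Consider the full binary tree of depth $k$, with the root at level $0$ and leaf set $N_{lf}$. A *decision tree* assigns a feature to each internal node and a target to each leaf, with distinct features along every root-to-leaf path. A *decision path* to leaf $l$ makes these assignments only on the path to $l$. We write $DP_l$ for the set of decision paths to $l$, and $\mathrm{CP}(p)$ for the number of rows that follow $p$ and have its target. Unless stated otherwise, every feature is allowed at every node. This is the full information problem of [8].

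> **Instance:** Random data with parameters $k$, $\varepsilon$, $|F|$.
>
> Put $L=\lceil\log_2|F|\rceil$, $c=\lceil\varepsilon^{-2}\rceil$ and $n=c\,2^kL$. All feature values and targets are independent and uniform in $\{-1,1\}$.

Asymptotic notation refers to $|F|\to\infty$ with the other parameters fixed, and $|F|$ is assumed sufficiently large in the proofs.

For $U\subseteq A$ and $z\in\{-1,1\}^A$, let $\chi_U(z)=\prod_{r\in U}z_r$. For a distribution $\nu$ on $\{-1,1\}^A$, let $\hat\nu(U)=\mathbb E_\nu\chi_U$. The distribution is *$u$-wise uniform* if $\hat\nu(U)=0$ for $0<|U|\le u$. Equivalently, its marginal on any set of at most $u$ coordinates is uniform. A random subset $Z$ of a finite set is *$t$-wise independent with density $\beta$* if $\Pr[W\subseteq Z]=\beta^{|W|}$ whenever $|W|\le t$.

Besides the Chernoff and Hoeffding bounds, we use three known facts.

* **Forster's theorem** [9]. Let $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge d$, and suppose any $d$ of them are linearly independent. Then there is an invertible matrix $Q$ such that the unit vectors $e_a=Qv_a/\|Qv_a\|$ satisfy $\sum_a e_ae_a^{\top}=(N/d)\,\mathrm{Id}$.
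* **Hypercontractivity** [16, Theorem 9.21]. A polynomial $P$ of degree at most $u$ on the uniform cube satisfies $\|P\|_r\le(r-1)^{u/2}\|P\|_2$ for $r\ge2$.
* **The Marcinkiewicz–Zygmund inequality.** If the $\xi_a$ are independent, have mean zero and satisfy $|\xi_a|\le K$, then $\mathbb E(\sum_a w_a\xi_a)^{2j}\le C_jK^{2j}(\sum_a w_a^2)^j$. The constant $C_j$ depends only on the integer $j\ge1$.

## 4. Master problems over decision paths

### 4.1. Master problem formulation

**Definition 1.** A *path master with $m$ linking constraints* is a linear program

$$\text{Maximize}\quad\sum_{l\in N_{lf}}\sum_{p\in DP_l}\mathrm{CP}(p)\,x_p \tag{1}$$

subject to

$$\sum_{p\in DP_l}x_p=1\quad(l\in N_{lf}),\qquad x\ge0, \tag{2}$$

$$\sum_p w_i(p)\,x_p\le b_i\quad(i=1,\dots,m). \tag{3}$$

Constraints (3) must hold for the incidence vector of every decision tree. Their coefficients are arbitrary real numbers that may depend on the feature values, but not on $y$.

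An equation counts as two inequalities. An auxiliary variable is allowed if its value on decision trees is a target-independent affine function of $x$, since it can then be substituted. Its bounds count among the $m$ constraints. An example is the variable $\rho_{j,f}$ of [8], which indicates that node $j$ tests feature $f$.

The master of [8] has two kinds of linking constraints. Each row must follow paths of total weight one, and all leaves below a node $j$ must induce the same distribution $\rho_{j,\cdot}$. It is therefore a path master with $m=O(n+|F|)$.

Some restriction on the use of the targets is necessary, because the single inequality "objective $\le$ optimum" closes any gap. Definition 1 does cover cuts that are selected with full knowledge of $y$ from a target-independent pool of $m$ candidates.

### 4.2. Strength of the relaxation

**Theorem 2.** *For all $\varepsilon,\delta\in(0,1/4)$ there is a $k_0$ such that the following holds for every fixed $k\ge k_0$. With probability $1-o(1)$, the feature values of the random instance have this property. For every path master with at most $|F|^{(1-\delta)k}$ linking constraints, a fraction $1-o(1)$ of the target vectors satisfy both:*

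1. *the master has a feasible solution of value at least $n$;*
2. *no decision tree predicts more than $(1/2+\varepsilon)n$ rows correctly.*

*The $o(1)$ terms do not depend on the master.*

A *Branch-and-Price search* starts from a path master and repeatedly divides a subproblem in two by fixing one variable $\rho_{j,f}$ or $x_p$ to $0$ or $1$. The decisions delete columns:

* $\rho_{j,f}=0$ deletes the paths that test $f$ at $j$, and $\rho_{j,f}=1$ deletes the other paths through $j$;
* $x_p=0$ deletes $p$, and $x_p=1$ deletes the other paths to the same leaf.

The choice of branching variables is arbitrary and may depend on $y$.

**Theorem 3.** *For all $\varepsilon,\delta\in(0,1/4)$ there is a $k_0$ such that the following holds for all fixed $k\ge k_0$ and $\sigma\in[0,1-\delta]$. With probability $1-o(1)$, the feature values of the random instance have this property. For every path master with at most $|F|^{\sigma k}$ linking constraints and a fraction $1-o(1)$ of the target vectors, any Branch-and-Price search whose terminal subproblems are all infeasible or of LP value below $(1-\varepsilon)n$ has at least*

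$$|F|^{\,2^{(1-\sigma-\delta)k}}$$

*subproblems.*

By part 2 of Theorem 2, this includes every search that proves optimality. The next proposition shows that both exponents are optimal up to $\delta$.

**Proposition 4.** *For every integer $0\le r\le k$ there is a path master with $O(|F|^r)$ linking constraints for which, on any data set with binary features, some Branch-and-Price search proves optimality with at most $(2|F|+1)^{2^{k-r}-1}$ subproblems. For $r=k$ the relaxation is exact.*

*Proof.* Let $g=k-r$. Take an internal node $j$ at level at least $g$, and an assignment of features to $j$ and its ancestors at levels at least $g$. Require that the paths using this assignment have the same total weight for all leaves below $j$. This takes at most $k2^k|F|^r$ equations in total.

Branch on the variables $\rho_{j,f}$ until the features of the $2^g-1$ nodes above level $g$ are fixed. Each such node multiplies the number of subproblems by at most $2|F|+1$.

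Let $x$ be feasible in a terminal subproblem. Complete the tree at random, from level $g$ downwards. At node $j$, draw a feature from its conditional distribution under $x$, given the features of the ancestors of $j$. By the equations, this distribution is the same for all leaves below $j$. Draw the target of each leaf likewise. Every path $p$ then occurs with probability $x_p$, so $x$ is a convex combination of decision trees. ∎

### 4.3. An example at small depth

The following example shows the mechanism for the master of [8] at any depth $k\ge3$. It uses their restricted problem, in which each node has its own set of allowed splits. Here we write binary values as elements of $\mathbb F_2$.

The rows are all tuples $(\omega,z,e_1,e_2)$ with $\omega,z\in\mathbb F_2^{k-2}$ and $e_1,e_2\in\mathbb F_2$. The target is $\langle\omega,z\rangle+e_1+e_2$. The root may test $\langle a,z\rangle+e_1$ for any $a$, and level 1 may test $\langle b,z\rangle+e_2$ for any $b$. The remaining levels read $\omega$.

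All leaves receive equally many rows. The target is constant on a leaf if $a+b=\omega$, and balanced otherwise. Thus every tree has exactly four leaves with constant target, and the optimal accuracy is $1/2+2^{1-k}$. This is 75% for $k=3$ and 62.5% for $k=4$.

Now let each leaf choose $a$ uniformly, put $b=a+\omega$, and predict the correct target. Both $a$ and $b$ are uniform for every leaf, so the distributions $\rho_{j,\cdot}$ agree. Every vector of feature values follows paths of total weight one, so all row constraints hold, including the additional ones of [17]. The LP accuracy is 100%.

A constraint on the joint distribution of $a$ and $b$ would remove this solution. The work in Theorem 2 lies in handling all small families of constraints.

## 5. Constructing locally uniform subtrees

We show that subtrees of constant depth can make $tL$-wise uniform predictions, for any prescribed constant $t$. Table 1 lists the parameters in the order in which they are chosen.

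*Table 1: Parameters of the construction*

| Parameter | Meaning | Depends on |
|---|---|---|
| $\tau=\delta/20$ | slack in the exponents | $\delta$ |
| $t$ | independence required by Lemma 9 | $\tau$ |
| $h$ | depth of the subtrees in Lemma 8 | $c,t$ |
| $\lambda=3c2^h$ | a subtree receives at most $\lambda L$ rows | $c,h$ |
| $k_0$ | least depth | all of the above and $\varepsilon$ |
| $q=\lceil\lvert F\rvert^{1-\tau}\rceil$ | size of a group of features | $\tau,\lvert F\rvert$ |

### 5.1. Properties of random features

Before drawing the data, form $\lfloor|F|/(kq)\rfloor$ disjoint *pools* of features, each made of $k$ disjoint *groups* of $q$ features. Put $\eta=2^{-L/3}$.

**Lemma 5.** *Let $g\ge0$ be an integer with $2^{k-g}\ge3k$. With probability $1-o(1)$:*

* **(P1)** *$|\mathbb E_{f\in\Gamma}\,\chi_U(f)|\le\eta$ for every group $\Gamma$ and every nonempty $U\subseteq R$;*
* **(P2)** *on any set of $L$ rows, at most $n$ features are constant;*
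* **(P3)** *any $g$ distinct features take any prescribed values on at most $2^{1-g}n$ rows.*

*Proof.* By Hoeffding's inequality, (P1) fails for a given pair $(\Gamma,U)$ with probability at most $2\exp(-q\eta^2/2)=\exp(-|F|^{\Omega(1)})$. There are at most $2^n|F|=|F|^{O(1)}$ pairs.

The number of features that are constant on $L$ given rows is binomial with mean at most 2. It reaches $n$ with probability at most $2^n/n!$. Hence (P2) fails with probability at most $4^n/n!$.

In (P3) the expected number of rows is $c2^{k-g}L\ge3kL$. By the Chernoff bound, the total failure probability is at most $(2|F|)^ge^{-kL}=o(1)$. ∎

From now on the feature values are fixed and satisfy (P1)–(P3). Expanding an indicator function in the characters $\chi_U$ shows that, for every group $\Gamma$ and every $W\subseteq R$,

$$\Pr_{f\in\Gamma}[f\text{ is constant on }W]\le2\,(2^{-|W|}+\eta). \tag{4}$$

A sequence of features $a=(f_1,\dots,f_s)$ divides a set $A\subseteq R$ into the *cells*

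$$A_v(a)=\{r\in A:\ f_i(r)=v_i\text{ for all }i\},\qquad v\in\{-1,1\}^s.$$

We call $a$ *balanced for $A$* if every cell has at most $2^{-s}|A|+L$ rows.

**Lemma 6.** *For any $A\subseteq R$ and any $s\le k$ distinct groups, at least half of the sequences in $\Gamma_1\times\dots\times\Gamma_s$ are balanced for $A$.*

*Proof.* For any $A'\subseteq R$, (P1) gives $\mathbb E_{f\in\Gamma}(\sum_{r\in A'}f(r))^2\le n+\eta n^2=O(L)$. Thus, with probability $1-O(1/L)$, both parts of $A'$ under $f$ have at most $|A'|/2+L/2$ rows. Draw $f_1,\dots,f_s$ in turn, and apply this to the fewer than $2^s$ intermediate cells. The additive terms sum to less than $L$. ∎

### 5.2. From approximate to exact uniformity

**Lemma 7.** *Let $u\ge2$ be an integer, and let $\nu$ be a distribution on $\{-1,1\}^A$ with*

$$\sum_{0<|U|\le4u}\hat\nu(U)^2\le64^{-u}.$$

*Then some $u$-wise uniform distribution has its support inside that of $\nu$.*

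*Proof.* Suppose not. Then the origin lies outside the convex hull of the vectors $(\chi_U(z))_{0<|U|\le u}$, $z\in\operatorname{supp}\nu$. A separating hyperplane gives a polynomial $P$ of degree at most $u$ that is positive on $\operatorname{supp}\nu$ and has mean zero on the uniform cube. Scale it so that $\|P\|_2=1$.

By Cauchy–Schwarz, every polynomial $P'$ of degree at most $4u$ satisfies $|\mathbb E_\nu P'-\mathbb E P'|\le8^{-u}\|P'\|_2$. With hypercontractivity this yields

$$\mathbb E_\nu P\le8^{-u},\qquad \mathbb E_\nu P^2\ge1-(3/8)^u,\qquad \mathbb E_\nu P^4\le9^u+(49/8)^u\le2\cdot9^u.$$

Since $P>0$ on the support, Hölder's inequality gives $(\mathbb E_\nu P^2)^3\le(\mathbb E_\nu P)^2\,\mathbb E_\nu P^4$. Hence $(1-(3/8)^u)^3\le2(9/64)^u$, which is false for $u\ge2$. ∎

### 5.3. Subtrees of constant depth

**Lemma 8.** *For all positive integers $c,t$ there is an $h$, independent of $k$ and $|F|$, with the following property. Let $k\ge h$, let $\Gamma_1,\dots,\Gamma_h$ be distinct groups, and let $A\subseteq R$ with $|A|\le3c2^hL$. Then there is a distribution over decision trees of depth $h$, with features from these groups, whose vector of predictions on $A$ is $tL$-wise uniform.*

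*Proof.* *Step 1: one level.* Choose $\gamma\in(0,1/3)$, depending only on $c$, such that

$$4\gamma\log_2\frac{7ec}{4\gamma}+6\gamma\le\frac23.$$

Let $u_1=\lfloor\gamma L\rfloor$ and $|A'|\le7cL$. The set $A'$ has at most $(7ec/(4\gamma))^{4\gamma L}$ subsets of size at most $4u_1$. This number times $\eta^2$ is at most $64^{-u_1}$. By (P1) and Lemma 7, there is a distribution on $\Gamma_h$ whose restriction to $A'$ is $u_1$-wise uniform.

*Step 2: a random subtree.* Draw $a$ uniformly from the sequences in $\Gamma_1\times\dots\times\Gamma_{h-1}$ that are balanced for $A$. Use its features on the first $h-1$ levels, one feature per level. Each cell has at most $6cL+L\le7cL$ rows. Independently for each cell, draw the last feature from the distribution of Step 1, and let the two leaves predict the value of this feature. Let $\nu$ be the resulting distribution of predictions on $A$.

Call $U\subseteq A$ *heavy for $a$* if $0<|U|\le4tL$ and every cell of $a$ that meets $U$ contains more than $u_1$ of its rows. If a set of size between $1$ and $4tL$ is not heavy for $a$, its Fourier coefficient conditional on $a$ is zero. Therefore, with $a'$ an independent copy of $a$,

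$$\sum_{0<|U|\le4tL}\hat\nu(U)^2\le\mathbb E_{a,a'}\,\#\{U:\ U\text{ is heavy for both }a\text{ and }a'\}. \tag{5}$$

*Step 3: counting heavy sets.* A heavy set meets at most $D=\lceil4t/\gamma\rceil$ cells. Hence at most $2^{hD}2^{7cDL}$ sets are heavy for a given $a$.

If one of them is also heavy for $a'$, then some cell of $a$ and some cell of $a'$ share a set $W$ of $\lceil\gamma L/D\rceil$ rows. Given $a$, there are at most $2^h2^{7cL}$ choices of $W$. By (4) and Lemma 6, each lies in a single cell of $a'$ with probability at most $2(4\cdot2^{-\gamma L/D})^{h-1}$.

So the right side of (5) is

$$O\!\left(2^{\,(7c(D+1)-(h-1)\gamma/D)\,L}\right).$$

Neither $\gamma$ nor $D$ depends on $h$. Choose $h$ with $(h-1)\gamma/D>7c(D+1)+6t$. Then (5) is at most $64^{-tL}$, and Lemma 7 with $u=tL$ completes the proof. ∎

## 6. Constructing the fractional solution

The following lemma is proved in the appendix.

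**Lemma 9.** *For every $\tau\in(0,1/5)$ there is an integer $t$ such that the following holds for all sufficiently large $N$. Let $\pi_1,\dots,\pi_N\in\mathbb R^d$ be any points, with $d+1\le N^{1-5\tau}$. Let $Z_1,\dots,Z_w$ be random subsets of $\{1,\dots,N\}$, each $t$-wise independent with density $\beta\ge N^{-\tau}$. The sets may depend on each other arbitrarily. Then, with probability at least $1-wN^{-1/\tau}$, the $w$ sets $\operatorname{conv}\{\pi_a:a\in Z_i\}$ have a common point.*

Fix $t$, $h$ and $\lambda$ as in Table 1. Choose $k_0$ so that all $k\ge k_0$ satisfy

$$h+\lambda+1\le\tau^2k,\qquad 2^{\delta k/2}\ge\max\{3k,\ 24/(\tau\varepsilon)\}. \tag{6}$$

Put $M=\lceil|F|^{\tau/2}\rceil$, and note that there are at least $M+k$ pools. The next proposition implies both theorems.

**Proposition 10.** *Let $k\ge k_0$ and $\sigma\in[0,1-\delta]$, and let $g$ be an integer with $0\le g\le(1-\sigma-\delta/2)k$. Assume (P1)–(P3), and fix a path master with $m\le|F|^{\sigma k}$. Then a fraction $1-o(1)$ of the target vectors have the following property.*

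*Let $T$ be any decision tree, $K$ any set of nodes at level $g$, and $E$ any set of at most $M$ features. Let $\mathcal T$ be the set of decision trees that agree with $T$ above level $g$ and in the subtrees rooted in $K$, and that use no feature of $E$ elsewhere. Then the master has a feasible solution of value at least $(1-2^{1-g}|K|)\,n$ that uses only paths of trees in $\mathcal T$.*

*Proof.* Let $s=k-g-h$. In Steps 1–3 we fix a node $z$ at level $g$, the features of its $g$ ancestors, and a pool containing none of these features. Let $A$ be the set of rows that reach $z$. By (P3), $|A|\le2c2^{k-g}L$.

*Step 1: many choices of ancestors with nearly disjoint cells.* A sequence $a$ with one feature from each of the first $s$ groups of the pool fills the $s$ levels starting at $z$. The nodes at level $g+s$ below $z$ correspond to the vectors $v\in\{-1,1\}^s$, and node $v$ receives the rows $A_v(a)$. By Lemma 6, at least $q^s/2$ sequences are balanced for $A$. Their cells have at most $\lambda L$ rows.

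Say that two distinct balanced sequences $a,a'$ *conflict* if $|A_v(a)\cap A_v(a')|\ge L$ for some $v$. Given $a$, there are at most $2^s2^{\lambda L}$ ways to choose $v$ and $L$ rows of $A_v(a)$. By (P2), at most $n^s$ sequences keep these rows in one cell. So $a$ has at most $2^{\lambda L}(2n)^s$ conflicts.

A greedy choice gives a conflict-free family $\mathcal A$ of balanced sequences, of size

$$N\ \ge\ q^s|F|^{-\lambda-1}\ \ge\ |F|^{(\sigma+8\tau)k}. \tag{7}$$

The last inequality follows from $k-g\ge(\sigma+10\tau)k$ and (6).

*Step 2: sequences that admit a perfect subtree.* For each $v$ and each $a\in\mathcal A$, apply Lemma 8 to $A_v(a)$ and the next $h$ groups of the pool. Let $G_{v,a}$ be the density of the resulting distribution of predictions with respect to the uniform distribution. We view it as a function of $y$ that depends only on the rows in $A_v(a)$. It satisfies $0\le G_{v,a}\le2^{\lambda L}$.

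Put $\beta=2^{-\lambda L}$. Draw $y$ uniformly. Then put each $a\in\mathcal A$ into a set $Z_v$ with probability $\beta\,G_{v,a}(y)$, independently given $y$. If $a\in Z_v$, then $G_{v,a}(y)>0$. In that case some subtree of depth $h$, with features from these $h$ groups, predicts all rows of $A_v(a)$ correctly.

We claim that $Z_v$ is $t$-wise independent with density $\beta$. Take distinct $a_1,\dots,a_j\in\mathcal A$ with $j\le t$. Fewer than $tL$ rows of $A_v(a_1)$ lie in one of the other cells $A_v(a_i)$. By $tL$-wise uniformity, averaging $G_{v,a_1}$ over the targets of its remaining rows gives the constant 1. The other factors do not depend on those targets. By induction on $j$,

$$\Pr[a_1,\dots,a_j\in Z_v]=\beta^j\,\mathbb E_y\prod_{i=1}^jG_{v,a_i}(y)=\beta^j.$$

*Step 3: mixtures that the constraints cannot distinguish.* For a linking constraint $i$, a node $v$ and $a\in\mathcal A$, define

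$$C_{i,v}(a)=\max\ \sum_{p\text{ through }v}w_i(p).$$

The ancestors of $v$ carry the fixed features followed by $a$. The maximum ranges over all admissible subtrees rooted at $v$, and the sum is over the resulting $2^h$ paths. Define the point

$$\pi_a=\Big((C_{i,v}(a))_{i,v},\ (|A_v(a)|)_v\Big)\in\mathbb R^d,\qquad d=2^s(m+1).$$

These points do not depend on $y$. By (6) and (7),

$$N^{1-5\tau}\ge|F|^{(\sigma+3\tau)k}\ge d+1,\qquad \beta\ge|F|^{-\lambda-1}\ge N^{-\tau}.$$

Lemma 9 therefore applies to the $2^s$ sets $Z_v$. Except for a fraction at most $2^sN^{-1/\tau}\le2^k|F|^{-8k}$ of the target vectors, there are distributions $\mu_v$ on $\mathcal A$ such that:

* (a) every $a\in\operatorname{supp}\mu_v$ admits a subtree at $v$, with features from the pool, that predicts all of $A_v(a)$ correctly;
* (b) $\mathbb E_{a\sim\mu_v}\pi_a$ is the same for all $v$.

There are at most $(2|F|)^g|F|$ choices of $z$, ancestor features and pool. So a fraction $1-o(1)$ of the target vectors admit such distributions for all choices at once. Fix one of these target vectors.

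*Step 4: the solution.* Let $T$, $K$ and $E$ be given. For $z\in K$, give weight one to the paths of $T$ through $z$.

For every other node $z$ at level $g$, take the ancestor features from $T$. Choose a pool that avoids these features and $E$, which is possible because $M+g<M+k$. For each node $v$ at level $g+s$ below $z$ and each $a\in\operatorname{supp}\mu_v$, give weight $\mu_v(a)$ to the $2^h$ paths that follow $a$ to $v$ and continue through the subtree in (a).

The resulting vector $x$ satisfies (2), and each path in its support extends to a tree in $\mathcal T$.

Consider constraint $i$ and a node $z\notin K$ at level $g$. Let $\mu$ be any one of the distributions $\mu_v$ below $z$. By (b), the paths through $z$ contribute to the left side of (3) at most

$$\sum_v\mathbb E_{\mu_v}C_{i,v}(a)=\mathbb E_\mu\sum_vC_{i,v}(a)\le\max_{a\in\mathcal A}\sum_vC_{i,v}(a).$$

The right side is attained by an actual subtree rooted at $z$. Insert these subtrees into $T$, for all $z\notin K$. We obtain a decision tree whose left side in constraint $i$ is at least that of $x$. The constraint is valid for this tree, so $x$ satisfies it.

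Finally, by (a) and (b), the paths through $z\notin K$ contribute

$$\sum_v\mathbb E_{\mu_v}|A_v(a)|=\mathbb E_\mu\sum_v|A_v(a)|=|A|$$

to the objective. By (P3), the nodes in $K$ receive at most $2^{1-g}|K|\,n$ rows in total. This gives the stated value. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 5 and Proposition 10 with $\sigma=1-\delta$, $g=0$ and $K=E=\emptyset$.

For part 2, there are at most $2^{2^k(L+1)}$ decision trees. By Hoeffding's inequality, each predicts more than $(1/2+\varepsilon)n$ random targets correctly with probability at most $e^{-2\varepsilon^2n}\le e^{-2^{k+1}L}$. The product of these two numbers is $o(1)$. ∎

## 7. Proving optimality by Branch-and-Price

*Proof of Theorem 3.* Put $g=\lfloor(1-\sigma-\delta/2)k\rfloor$ and $J=\lfloor\varepsilon2^{g-1}\rfloor$. By (6), Lemma 5 applies to this $g$. Assume (P1)–(P3), fix a target vector for which Proposition 10 holds, and consider a search as in the theorem.

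Each subproblem contains the decision trees that satisfy its branching decisions. Call a branching *effective* if both children contain a decision tree. If a subproblem contains any tree, then its trees are exactly those that satisfy the effective decisions leading to it.

Consider a subproblem that contains a tree $T$. Suppose that it is reached by at most $J$ effective decisions fixing a variable to 1 and at most $M$ fixing a variable to 0. We claim that it is not terminal.

Define $K$ and $E$ from the effective decisions as follows.

* $K$ consists of the nodes at level $g$ whose subtree contains the node $j$ of a decision $\rho_{j,f}=1$, or the leaf of a decision $x_p=1$. Thus $|K|\le J$.
* $E$ consists of the feature $f$ of each decision $\rho_{j,f}=0$, and the last feature of $p$ for each decision $x_p=0$. Thus $|E|\le M$.

Every tree in the set $\mathcal T$ of Proposition 10 satisfies all effective decisions. Indeed, a decision either concerns only the part shared with $T$, or it fixes a variable to 0 and holds because $E$ is avoided. So these trees belong to the subproblem, and none of their paths has been deleted. By Proposition 10, the LP value is at least $(1-2^{1-g}J)n\ge(1-\varepsilon)n$. This proves the claim.

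Now take any word with $J$ ones and $M$ zeros. Starting from the initial problem, follow its letters at effective branchings. At other branchings, follow the child that contains trees. By the claim, the word is used up before a terminal subproblem is reached. Different words lead to different subproblems, so the search has at least

$$\binom{M+J}{J}\ge(M/J)^J\ge|F|^{\tau J/3}$$

subproblems. By (6) we have $J\ge\varepsilon2^{g-2}\ge1$, and hence

$$\frac{\tau J}{3}\ge\frac{\tau\varepsilon}{24}\,2^{(1-\sigma-\delta/2)k}\ge2^{(1-\sigma-\delta)k}.\qquad∎$$

## 8. Discussion and conclusion

For large fixed depth, a path master with target-independent constraints cannot be both small and strong on all data. On random data, any bound below 100% requires $|F|^{(1-\delta)k}$ linking constraints, nearly the number of states of the dynamic program. A master with $|F|^{\sigma k}$ constraints, $\sigma<1-\delta$, needs a number of subproblems doubly exponential in $k$ when branching on single variables. Both conclusions hold however fast the pricing problem is solved.

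The results have limits. The threshold $k_0$ in our proof is very large, so the theorems do not describe depths 2 to 4 and do not conflict with the experiments in [8]. At small depth we have only the example of Section 4.3, for one formulation. The theorems concern the full information problem, and not split sets sampled by CART from the targets. They do not cover auxiliary variables that are nonlinear in the path variables. They cover cuts separated during the search only if the pool of candidates respects the bound on $m$, which the full family of [17] does not.

These limits indicate what an efficient exact CG method would have to use on such data. Candidates are cuts constructed from the targets, columns that describe large subtrees, other forms of branching, and solving disjoint subtrees separately. It remains open whether $(1-\delta)k$ in Theorem 2 can be replaced by $k-O_\varepsilon(1)$, and whether the theorem extends to arbitrary auxiliary variables.

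## Appendix. Proof of Lemma 9

Put $I=\lceil2/\tau\rceil$, choose an integer $j$ with $\tau j>2+1/\tau$, and let $t=2jI$. In this appendix, implied constants depend only on $\tau$.

**Reduction to isotropic position.** We may assume that any $d+1$ of the vectors $(1,\pi_a)$ are linearly independent. Otherwise, take a sequence of such configurations converging to the given one. With probability at least $1-wN^{-1/\tau}$, the hulls intersect for infinitely many members of the sequence. By compactness, they then intersect in the limit.

Forster's theorem gives an invertible $Q$ and unit vectors $e_a=Q(1,\pi_a)/\|Q(1,\pi_a)\|$ with $\sum_ae_ae_a^\top=\frac N{d+1}\mathrm{Id}$. We show for each single set $Z=Z_i$ that, with probability at least $1-N^{-1/\tau}$,

$$\sum_{a=1}^Ne_a\in\operatorname{cone}\{e_a:a\in Z\}. \tag{8}$$

This suffices. Applying $Q^{-1}$ to (8) and dividing by the first coordinate yields a point of $\operatorname{conv}\{\pi_a:a\in Z\}$ that does not depend on $Z$.

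Let $V=\{(\langle b,e_a\rangle)_a:b\in\mathbb R^{d+1}\}\subseteq\mathbb R^N$. The orthogonal projection $\Pi$ onto $V$ has entries $\Pi_{aa'}=\frac{d+1}N\langle e_a,e_{a'}\rangle$. Hence

$$\sum_{a'}\Pi_{aa'}^2=\Pi_{aa}=\frac{d+1}N\le N^{-5\tau}. \tag{9}$$

By Farkas' lemma, (8) holds if every $\theta\in V$ that is nonnegative on $Z$ satisfies $\sum_a\theta_a\ge0$.

**Splitting the sample.** Define $\beta'$ by $1-(1-\beta')^I=\beta$, so that $\beta'\ge\beta/I$. For $a\notin Z$, put $B_1(a)=\dots=B_I(a)=0$. For each $a\in Z$ independently, draw these $I$ bits as independent Bernoulli variables of mean $\beta'$, conditioned on not all being zero.

The bits belonging to any $t$ indices $a$ are then mutually independent with mean $\beta'$. Put $\xi_i(a)=B_i(a)/\beta'-1$. These variables have mean zero and absolute value at most $IN^\tau$.

**Successive corrections.** Let $\alpha=N^{-\tau}$, and write $\circ$ for the coordinatewise product. Let $\phi_0$ be one of the $2N$ vectors with a single nonzero entry, equal to $\pm1/2$. For $i=1,\dots,I$, define

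$$\psi_i=(1-\alpha)\mathbf 1+\phi_{i-1},\qquad \phi_i=-\alpha^{-1}\,\Pi(\xi_i\circ\psi_i),\qquad \zeta_i=\frac{\alpha^{i-1}}{\beta'}\,B_i\circ\psi_i .$$

Substituting the definitions gives

$$\Pi\big(\alpha^{i-1}(\mathbf 1+\phi_{i-1})-\zeta_i\big)=\Pi\big(\alpha^i(\mathbf 1+\phi_i)\big).$$

Summing over $i$, we obtain for every $\theta\in V$

$$\langle\theta,\mathbf 1+\phi_0\rangle=\sum_{i=1}^I\langle\theta,\zeta_i\rangle+\alpha^I\langle\theta,\mathbf 1+\phi_I\rangle. \tag{10}$$

**The corrections are small.** Each $\phi_i(a)^{2j}$ is a polynomial of degree at most $2jI=t$ in the bits. Its expectation can therefore be computed as if all bits were independent. In that model, $\xi_i$ is independent of $\psi_i$. The Marcinkiewicz–Zygmund inequality, Jensen's inequality and (9) give

$$\mathbb E\,\phi_i(a)^{2j}\le C_j(IN^{2\tau})^{2j}\,\mathbb E\Big(\sum_{a'}\Pi_{aa'}^2\,\psi_i(a')^2\Big)^j\le C_jI^{2j}N^{-\tau j}\max_{a'}\mathbb E\,\psi_i(a')^{2j}.$$

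If $\mathbb E\,\phi_{i-1}(a')^{2j}\le1$ for all $a'$, then the last maximum is at most $4^j$. By induction, $\mathbb E\,\phi_i(a)^{2j}=O(N^{-\tau j})$ for all $i\ge1$ and all $a$.

Apply Markov's inequality, and take a union bound over $i$, $a$ and the $2N$ starting vectors. Except with probability $O(N^{2-\tau j})\le N^{-1/\tau}$, we have $\|\phi_i\|_\infty\le1/2$ for every $i$ and every starting vector.

**Conclusion.** On this event, each $\zeta_i$ is nonnegative and supported on $Z$, since $\alpha\le1/2$. Let $\theta\in V$ be nonnegative on $Z$. Choose the starting vector so that $\langle\theta,\phi_0\rangle=-\|\theta\|_\infty/2$. As $\alpha^I\le N^{-2}$, equation (10) gives

$$\sum_a\theta_a\ \ge\ \frac12\|\theta\|_\infty-\frac32\,\alpha^IN\|\theta\|_\infty\ \ge\ 0.$$

This proves (8) and the lemma. ∎
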